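# A Short Proof That the Residual Capacity Inequalities Define Facets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the capacitated plant location problem in which every plant has capacity $K$, and a customer's demand may be split among plants and need not be met in full. Leung and Magnanti associated a residual capacity inequality with each set $I$ of customers and each set $J$ of plants. Their main theorem states that this inequality is a facet when the total demand $D$ of $I$ is not a multiple of $K$ and $|J|\ge\lceil D/K\rceil$.

We give a short, self-contained proof that uses a single explicit family of solutions. We also correct the statement of their 1986 paper in a degenerate case: under these hypotheses, the inequality is a facet if and only if $D>K$ or $|I|=|J|=1$.

## 1 Introduction

Cutting plane methods for location problems rely on inequalities that reflect the limited capacity of the plants. The residual capacity inequalities of Leung and Magnanti [1986] are among the earliest examples. Their validity is easy to see. The original proof that they define facets is much longer, and passes through eleven labelled solutions, several of which must be chosen to have prescribed loads and positive entries.

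The purpose of this paper is to shorten that proof. We spread the demand of the customers evenly over the open plants. With just too few plants open, no demand constraint is binding. With just enough open, no open plant is full. In the first situation a plant can trade one customer for another, and in the second a customer can trade one plant for another. These two trades determine the assignment coefficients in the inequality, and the remaining coefficients then need no calculation.

Section Two reviews earlier work, and Section Three states the model. Section Four contains the proof. Section Five transfers the result to indivisible unit demands, and Section Six compares the new argument with the original.

## 2 Literature Review

The result we reprove is Theorem 4 of Leung and Magnanti [1986]. All our references to their statements and equations are to this working paper. We have not checked whether the journal version, Leung and Magnanti [1989], treats the degenerate case differently.

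The inequalities have close relatives in other models. Padberg, Van Roy and Wolsey [1985] studied flow cover inequalities for single-node fixed charge problems. Magnanti, Mirchandani and Vachani [1993] showed that residual capacity inequalities complete the description of a single-arc network design polyhedron. Atamtürk and Günlük [2017] survey this line of work and derive the inequalities by mixed-integer rounding.

The closest later work is that of Aardal, Pochet and Wolsey [1995]. They allow unequal capacities, require all demand to be met, and give facet conditions for effective capacity inequalities, which generalize flow covers. For equal capacities and $|J|=\lceil D/K\rceil$, the flow cover inequality is the residual capacity inequality. We do not use their results, and we have not made a line-by-line comparison with their proofs.

Several of our ingredients are borrowed. Proving a facet by identifying all the equations that hold on it is a standard method (see Nemhauser and Wolsey [1988]). Shifting small amounts of demand within a tight solution is a device of Leung and Magnanti and, as we recall, also of Aardal, Pochet and Wolsey. Evenly spread assignments are familiar from integrality gap examples, such as those of Kolliopoulos and Moysoglou [2013]. Our contribution is the choice of tight solutions and the order of the deductions, which together remove most of the work.

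## 3 The Capacitated Plant Location Problem

Let $\mathcal M$ be a set of $M$ customers with demands $d_i>0$, and let $\mathcal N$ be a set of $N$ plants, each of capacity $K>0$. The variable $y_j$ indicates whether plant $j$ is open, and $x_{ij}$ is the fraction of customer $i$'s demand that plant $j$ supplies. The constraints are

$$
\begin{aligned}
x_{ij}&\le y_j && \forall\, i\in\mathcal M,\ j\in\mathcal N, &&(1)\\
\sum_{j\in\mathcal N}x_{ij}&\le 1 && \forall\, i\in\mathcal M, &&(2)\\
\sum_{i\in\mathcal M}d_ix_{ij}&\le Ky_j && \forall\, j\in\mathcal N, &&(3)\\
x_{ij}\ge 0,\quad y_j&\in\{0,1\} && \forall\, i\in\mathcal M,\ j\in\mathcal N. &&(4)
\end{aligned}
$$

Let $\mathcal P$ be the convex hull of the solutions. We call the lefthand side of (3) the *load* of plant $j$. We do not need the data to be integers.

Constraint (1) never has to be checked: it follows from (3) and (4) when $y_j=0$, and from (2) and (4) when $y_j=1$.

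The polytope $\mathcal P$ has full dimension $MN+N$. Indeed, it contains the origin, the unit vector of each $y_j$, and the points obtained from that unit vector by making one $x_{ij}$ slightly positive. A valid inequality with a nonzero coefficient is therefore a facet if its face is nonempty and every linear equation holding on that face is a multiple of the inequality written as an equation.

## 4 The Residual Capacity Facets

Fix $I\subseteq\mathcal M$ and $J\subseteq\mathcal N$, and let $D=\sum_{i\in I}d_i$. Throughout this section we assume that

$$
D=qK+r,\qquad q\ge0\ \text{ an integer},\qquad 0<r<K,\qquad |J|\ge q+1. \tag{H}
$$

For integer data, these are exactly the hypotheses of Leung and Magnanti's theorem. Write

$$
X=\sum_{i\in I}\sum_{j\in J}d_ix_{ij},\qquad Y=\sum_{j\in J}y_j .
$$

Since $D-r\lceil D/K\rceil=q(K-r)$, the residual capacity inequality is

$$
X-rY\le q(K-r). \tag{RC}
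$$

Let $\mathcal F$ be the set of points of $\mathcal P$ that satisfy (RC) with equality.

### 4.1 Why the inequality holds

**Proposition 1** *Under (H), the inequality (RC) is valid for $\mathcal P$.*

**Proof.** Consider a solution of (1)–(4). If $Y\le q$, then (3) gives $X-rY\le(K-r)Y\le q(K-r)$. If $Y\ge q+1$, then (2) gives $X-rY\le D-r(q+1)=q(K-r)$. ∎

### 4.2 When is it a facet?

We first set aside the case in which it is not.

**Proposition 2** *Under (H), if $D<K$ and $|I|\,|J|\ge2$, then (RC) is not a facet of $\mathcal P$.*

**Proof.** Here $q=0$ and $r=D$, so (RC) reads $\sum_{i\in I}\sum_{j\in J}d_i(x_{ij}-y_j)\le0$. By (1), every point of $\mathcal F$ satisfies $x_{ij}=y_j$ for all $(i,j)\in I\times J$. These are at least two independent equations, so $\dim\mathcal F\le\dim\mathcal P-2$. ∎

**Example.** Take two plants, $K=3$, demands $(1,1,2)$, $I=\{1,2\}$ and $J=\{1\}$. All the assumptions of Leung and Magnanti [1986] hold, but (RC) is $x_{11}+x_{21}\le2y_1$, a sum of two constraints (1). Their statement thus needs this exception. Their proof selects two distinct plants from a set of size $\lceil D/K\rceil$, which tacitly assumes $D>K$.

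In every other case their statement is correct.

**Theorem 3** *Under (H), if $D>K$ or $|I|=|J|=1$, then (RC) is a facet of $\mathcal P$.*

**Proof.** For each $S\subseteq J$ of size $q$ or $q+1$, define a point $p(S)$ as follows. Open exactly the plants in $S$ and the plants outside $J$. On $I\times S$ put

$$
x_{ij}=\begin{cases}K/D&\text{if }|S|=q,\\ 1/(q+1)&\text{if }|S|=q+1,\end{cases}
$$

and put $x_{ij}=0$ elsewhere. The plants outside $J$ are idle, and the customers outside $I$ are unserved. Since $qK<D<(q+1)K$, the other loads and demands are as follows.

| Size of $S$ | Load of each plant in $S$ | Fraction supplied to each customer in $I$ | $(X,Y)$ |
|---|---|---|---|
| $q$ | $K$ | $qK/D<1$ | $(qK,\ q)$ |
| $q+1$ | $D/(q+1)<K$ | $1$ | $(D,\ q+1)$ |

Hence $p(S)\in\mathcal F$ in both cases. *For size $q$, every customer has unmet demand. For size $q+1$, every open plant has spare capacity.*

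Suppose that

$$
\sum_{i\in\mathcal M}\sum_{j\in\mathcal N}\alpha_{ij}x_{ij}+\sum_{j\in\mathcal N}\beta_jy_j=\gamma \tag{5}
$$

holds on $\mathcal F$. We must show that (5) is a multiple of $X-rY=q(K-r)$. Below, $\varepsilon>0$ is sufficiently small. Each perturbation of $p(S)$ leaves $X$ and $Y$ unchanged. If it is feasible, it therefore stays in $\mathcal F$ and cannot change the lefthand side of (5).

**Claim 1:** *The ratio $\alpha_{ij}/d_i$ has the same value $\lambda$ for all $(i,j)\in I\times J$.*

*Proof of Claim 1:* This is trivial if $|I|=|J|=1$, so assume that $q\ge1$.

Given $j\in J$ and distinct $i,i'\in I$, take $S$ of size $q$ containing $j$. In $p(S)$, raise $x_{ij}$ by $\varepsilon/d_i$ and lower $x_{i'j}$ by $\varepsilon/d_{i'}$. This is feasible because no load changes and customer $i$ has unmet demand. Thus $\alpha_{ij}/d_i=\alpha_{i'j}/d_{i'}$.

Given $i\in I$ and distinct $j,j'\in J$, take $S$ of size $q+1$ containing both. In $p(S)$, raise $x_{ij}$ by $\varepsilon$ and lower $x_{ij'}$ by $\varepsilon$. This is feasible because no customer's supply changes and plant $j$ has spare capacity. Thus $\alpha_{ij}=\alpha_{ij'}$, and the claim follows.

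Now subtract $\lambda$ times the equation $X-rY=q(K-r)$ from (5), keeping the same names for the coefficients. Then $\alpha$ vanishes on $I\times J$, and it remains to show that all of (5) vanishes.

**Claim 2:** $\alpha=0$.

*Proof of Claim 2:* Let $(i,j)\notin I\times J$. If $j\notin J$, take any $S$ of size $q$. If $j\in J$, so that $i\notin I$, take $S$ of size $q+1$ containing $j$. In either case, at $p(S)$ customer $i$ has unmet demand and plant $j$ is open with spare capacity. We may therefore raise $x_{ij}$ by $\varepsilon$, so $\alpha_{ij}=0$.

**Claim 3:** $\beta=0$ *and* $\gamma=0$.

*Proof of Claim 3:* Equation (5) now involves only $y$. Given $j\in\mathcal N$, take $S\subseteq J\setminus\{j\}$ of size $q$. If $j\in J$, compare $p(S)$ with $p(S\cup\{j\})$. If $j\notin J$, compare $p(S)$ with the point obtained from it by closing the idle plant $j$. Either way, we have two points of $\mathcal F$ whose $y$-vectors differ only in coordinate $j$. Thus $\beta_j=0$ for every $j$, and then $\gamma=0$.

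The original equation (5) was therefore $\lambda$ times $X-rY=q(K-r)$, and (RC) is a facet. ∎

## 5 The Problem with Indivisible Unit Demands

Leung and Magnanti observe that their proof also applies when all demands equal one and the $x_{ij}$ must be integers. Although our points $p(S)$ are fractional, this consequence is not lost.

**Corollary 4** *Suppose that all $d_i=1$, that $K$ is an integer, and that (H) holds. Then (RC) is a facet of the convex hull of the zero-one solutions of (1)–(4) if and only if $|I|>K$ or $|I|=|J|=1$.*

**Proof.** Fix a zero-one vector $y$. The feasible $x$ form the polytope defined by (2), (3) and $x\ge0$. Its constraint matrix is the incidence matrix of a bipartite graph and its righthand side is integral, so its vertices are integral (Hoffman and Kruskal [1956]). The convex hull of the zero-one solutions is therefore $\mathcal P$ itself. Apply Proposition 2 and Theorem 3 with $D=|I|$. ∎

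## 6 Conclusion

Under the hypotheses (H), Proposition 2 and Theorem 3 decide exactly when the residual capacity inequality is a facet. The proof is shorter than the original for three reasons.

1. **The tight solutions come from one formula.** All their entries on $I\times S$ are positive, so no solution has to be adapted to the indices being compared, and no step size has to be computed.

2. **Customers are compared when there are too few plants.** One trade at one plant then suffices. The original proof uses a four-variable exchange and two plant closings, in its equations (23)–(25).

3. **The coefficients of $y$ are left until last.** Once a multiple of (RC) has been subtracted and the $x$-terms have vanished, there is no need to show separately that the $\beta_j$ agree on $J$ or to relate them to $r$, as in its equations (22) and (26).

We have not treated unequal capacities or the model in which all demand must be met. It would be interesting to see whether evenly spread solutions also shorten the facet proofs for those models.
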